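# CONVERGENCE RATES FOR EMPIRICAL BAYES ESTIMATION UNDER LOG-CONCAVE ERRORS, WITH EXACT EXPONENTS FOR UNIFORM DISTRIBUTIONS ON POLYTOPES AND SMOOTH CONVEX BODIES

Claude

*Autonomous unpublished manuscript*

> Let $X_i=\theta_i+Z_i$ in $\mathbb R^d$, where the errors have a known log-concave density and the unobserved $\theta_i$ are i.i.d. from an unknown prior with a bounded exponential moment. We estimate $\theta_{n+1}$ from $X_1,\dots,X_{n+1}$ under squared error loss. Write $R_n$ for the risk and $R$ for the Bayes risk.
>
> We construct estimators for which $R_n-R=O(n^{-\gamma})$ up to logarithmic factors, where $\gamma=\min\{1/2,\ d/(3d-2)\}$. No smoothness of the prior or the error density is assumed, and the characteristic function of the error may vanish. If the error is uniform on a polytope and the priors range over a sufficiently large ball, no estimator attains a larger exponent. If it is uniform on a convex body with smooth, positively curved boundary, the exact exponent is $\min\{1/2,\ (d+1)/(3d-1)\}$.

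*Key words and phrases.* Empirical Bayes estimation, minimax regret, uniform distribution, log-concave density, convex body.

**1. Introduction.** A basic question in the empirical Bayes (EB) theory of Robbins (1964) is how fast the Bayes risk can be approached when the prior is unknown. For normal errors and light-tailed priors the rate is $n^{-1}$ up to logarithms; see Jiang and Zhang (2009), Polyanskiy and Wu (2021) and Chen and Wu (2026). Uniform families are the standard examples in which the marginal density need not be smooth. Fox (1978) gave asymptotically optimal estimators for $U(0,\theta)$ and $U[\theta,\theta+1)$. Nogami (1988) obtained the rate $n^{-1/2}$ in $U(0,\theta)$ with no differentiability assumption, and Datta (1991) obtained it for truncation families. Nogami's matching lower bound concerns her own estimators, so it does not show that $n^{-1/2}$ limits other procedures.

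For general location families, Pensky (1997) and Benhaddou and Pensky (2013) obtained rates under Fourier conditions on the error and smoothness conditions on the marginal density. Raphan and Simoncelli (2011) and Torres (2026) studied formulas that express the Bayes rule through the marginal density. In Fourier form these involve division by the characteristic function of the error, which has zeros for uniform errors.

This paper asks what rate can be guaranteed without smoothness, and whether that rate limits all procedures. For every log-concave error density on $\mathbb R^d$ and priors with a bounded exponential moment, Theorem 1 gives the rate $n^{-1/2}$ for $d\le2$ and $n^{-d/(3d-2)}$ for $d\ge3$, up to logarithms. When the error is uniform on a convex body $K$, and all priors on a ball of radius $4\operatorname{diam}K$ are allowed, Theorems 1 and 2 give the following exact minimax exponents.

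| $K$ | $d\le2$ | $d=3$ | $d\ge4$ |
|---|---|---|---|
| polytope | $1/2$ | $3/7$ | $d/(3d-2)$ |
| smooth, positively curved | $1/2$ | $1/2$ | $(d+1)/(3d-1)$ |

For $d\le2$ the exponent is $1/2$ for every convex body. From dimension three on, the shape of the body matters, and polytopes are least favourable among all log-concave errors. We know of no earlier determination of these exponents.

The difficulty lies in regions where the marginal density is small. There, mass arriving from one side can be exchanged for mass arriving from the other. This changes the posterior mean but leaves the local density unchanged, and the evidence of the exchange falls where the density is large. The rate depends on how many such exchanges fit along a hypersurface. Low-density regions are also the obstacle met by Kim, Kur and Guntuboyina (2024) in density estimation for multivariate uniform mixtures.

Our estimator is a minimum distance rule in the tradition of Robbins (1964) and Deely and Kruse (1968). Its analysis uses medians of means [see Lugosi and Mendelson (2019)], chaining, Maurey's sampling argument [Pisier (1981)] and sampling by sensitivity [Langberg and Schulman (2010)]. Lemma 3.4 borrows the change of variables of Minty (1962), as used by McCann, Pass and Warren (2012).

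**2. The empirical Bayes problems.** Let $p$ be a known log-concave pdf on $\mathbb R^d$ and put $p_\theta(x)=p(x-\theta)$. The pairs $(X_i,\theta_i)$, $1\le i\le n+1$, are i.i.d., with $\theta_i\sim G$ and $X_i$ having pdf $p_{\theta_i}$ given $\theta_i$. Write $(X,\theta)$ for the last pair. From now on a subscript $j$ or $d$ on a point of $\mathbb R^d$ denotes a coordinate, and $\theta_0\doteq1$. Define

$$N_{j,G}(x)=\int\theta_j\,p_\theta(x)\,dG(\theta),\qquad 0\le j\le d .$$

The marginal pdf is $k_G=N_{0,G}$. The Bayes estimator is $\phi_G=(N_{1,G},\dots,N_{d,G})/k_G$, taken to be $0$ where $k_G=0$.

An EB estimator $t_n=t_n(X_1,\dots,X_n,X)$ has risk $R_n=\mathbf E|t_n-\theta|^2$. With $R$ the Bayes risk,

$$R_n-R=\mathbf E\int|t_n(X_1,\dots,X_n,x)-\phi_G(x)|^2k_G(x)\,dx .\tag{2.1}$$

Let $\mathscr G_m$ be the class of priors with $\int\exp(|\theta|/m)\,dG\le3$. It contains every prior on $B_m$, the closed ball of radius $m$ about $0$.

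We write $[A]$ for the indicator of $A$ and $|A|$ for its Lebesgue measure. The $L_2(\mathbb R^d)$ norm is $\|\cdot\|$, the total variation norm is $\|\cdot\|_1$, and $\hat p(\xi)=\int e^{-i\xi\cdot x}p(x)\,dx$. A convex body is a compact convex set with interior points. For $d\ge2$ we call it *smooth* if its boundary is $C^\infty$ with positive Gaussian curvature everywhere. The positive constants $C,c$ do not depend on $n$ or on the prior.

**3. An upper bound for $R_n-R$.** In this section $n$ is large and $\tau=1/n$. We write $U\lesssim V$ for $U\le C(\log n)^aV$, where $C$ depends on $p$ and $m$, and $a$ only on $d$.

A log-concave pdf is bounded, has exponentially decreasing tails, and is bounded away from zero on some ball. After translating $X$, we may take this ball to be $B_r$.

We first reduce the problem to a finite parameter set. Take $L=C\log n$ so large that $P(|\theta|>L-1)$ and $P(|Z|>L)$ are at most $n^{-3}$. Let $p'$ be $p$ conditioned on $B_L$, and let $\Theta=n^{-3}\mathbb Z^d\cap B_L$. Let $\theta'$ be a point of $\Theta$ nearest to $\theta$ if $|\theta|\le L-1$, and $0$ otherwise.

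Since $p'$ is bounded and unimodal on every line, $\int|p'(x-y)-p'(x)|\,dx\le CL^{d-1}|y|$. We can therefore couple $X$ with an observation $X'$ having pdf $p'_{\theta'}$ so that, outside an event of probability $\lesssim n^{-3}$,

$$X'=X,\qquad |\theta|\le L,\qquad |\theta-\theta'|\le Cn^{-3}.$$

Do this for all $n+1$ pairs. By the Cauchy–Schwarz inequality on the exceptional event, an estimator with values in $B_L$ has $R_n-R_n'\lesssim n^{-1}$, where primes refer to the new model. Using the projection of $\phi_G$ on $B_L$ as a rule in the new model gives $R'-R\lesssim n^{-1}$.

It is thus enough to work in the new model, and we drop the primes. So $p$ is supported in $B_L$, and $G$ in $\Theta$. Also $p\le C$ everywhere, and $p\ge q\sup p$ on $B_r$ for a constant $q\in(0,1]$.

The next two lemmas take the place of an explicit formula for the Bayes rule.

LEMMA 3.1. *Let $u,v$ be analytic and bounded by $1$ on $|z|\le10$. If $|uv|\le\varepsilon\le1$ on $|z|\le2$, then $|u(0)v'(0)|\le C\varepsilon\log(e/\varepsilon)$.*

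PROOF. The bound increases with $\varepsilon$, so we may assume that $\varepsilon=|uv(z_0)|>0$ is the maximum over $|z|\le2$. Then $|v(z_0)|\ge\varepsilon$. By Jensen's formula, $v$ has at most $\log_2(1/\varepsilon)$ zeros $\zeta$ in $|z-z_0|\le4$. Landau's lemma [Titchmarsh (1986), Section 3.9, Lemma $\alpha$], applied in $|z-z_0|\le8$, states that

$$\Big|\frac{v'(z)}{v(z)}-\sum_\zeta\frac1{z-\zeta}\Big|\le C\log(e/\varepsilon),\qquad|z-z_0|\le2 .$$

Multiply by $u(z)v(z)$ and let $z\to0$. Each function $uv/(z-\zeta)$ has modulus at most $\varepsilon$ at $0$. This is immediate if $|\zeta|\ge1$, and otherwise follows from the maximum principle on $|z|\le2$. □

LEMMA 3.2. *For $g\in L_2$ and $0\le j\le d$ there is $T_jg\in L_2$ with $\|T_jg\|\lesssim\|g\|$ and*

$$\Big|\int(T_jg)\,p_\theta-\theta_j\int g\,p_\theta\Big|\lesssim\|g\|/n,\qquad\theta\in\Theta .$$

PROOF. Take $T_0g=g$. Let $j\ge1$, let $\mu$ be a signed measure on $\Theta$, and put $F=\hat p\hat\mu$. For real $\xi$ define

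$$b(\xi)=\sum_{l\ge0}\frac{(10/L)^l}{l!}|\partial_j^l\hat p(\xi)|,\qquad E(\xi)=\sum_{l\ge0}\frac{(2/L)^l}{l!}|\partial_j^lF(\xi)| .$$

The supports of $p$ and $p*\mu$ lie in $B_L$ and $B_{2L}$. By Plancherel's theorem, $\|b\|\le e^{10}\|\hat p\|$ and $\|E\|\le e^4\|F\|$.

Apply Lemma 3.1 to

$$u(z)=\frac{\hat p(\xi+ze_j/L)}{b(\xi)},\qquad v(z)=\frac{\hat\mu(\xi+ze_j/L)}{e^{10}\|\mu\|_1},$$

where $e_j$ is the $j$th unit vector. Since $\varepsilon\log(e/\varepsilon)\le\varepsilon\log(en)+1/n$, we get

$$|\hat p(\xi)\,\partial_j\hat\mu(\xi)|\le CL\{E(\xi)\log(en)+b(\xi)\|\mu\|_1/n\}.$$

Hence $\|p*(\theta_j\mu)\|\lesssim\|p*\mu\|+\|\mu\|_1/n$.

Thus $\int g\,\{p*(\theta_j\mu)\}$ is a linear functional of $(p*\mu,\mu/n)\in L_2\oplus\ell_1(\Theta)$ with norm $\lesssim\|g\|$. By the Hahn–Banach theorem it equals $\int(T_jg)(p*\mu)+n^{-1}\int w\,d\mu$, where $\|T_jg\|$ and $\max|w|$ are $\lesssim\|g\|$. Now take $\mu$ to be a point mass. □

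We now define the estimator. Let $M$ range over the powers of two with $1\le M\le\bar M$, where $\bar M$ is the largest one satisfying $\bar M\lceil\log n\rceil^2\le n$. An *$M$-term pair* is a pair of functions

$$(\tilde\Delta,\tilde k)=M^{-1}\sum_{i=1}^M c_i\,(\epsilon_i,1)\,p_{\vartheta_i},$$

where $\vartheta_i\in\Theta$, $\epsilon_i=\pm1$, and $c_i$ is zero or a power of two in $[n^{-2},4]$. Let $\mathscr T_M$ consist of the functions

$$\frac{\tilde\Delta}{\tilde k+\tau}\qquad\text{and}\qquad\frac{\tilde\Delta+\rho g_*}{\tilde k+\tau+\rho}.\tag{3.1}$$

Here $(\tilde\Delta,\tilde k)$ is an $M$-term pair, $\rho=1/M_*$ for a power of two $M_*<M$, and $g_*\in\mathscr T_{M_*}$ is of the first form. All these functions are bounded by $1$ and vanish off $B_{2L}$.

Put $\mathscr T_{1/2}=\{0\}$. Let $\mathscr D_M$ be the set of nonzero differences $g'-g''$ with $g'\in\mathscr T_M$ and $g''\in\mathscr T_{M/2}$. It has at most $\exp(CM\log n)$ elements.

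For $g\in\mathscr D_M$, split $X_1,\dots,X_n$ into $M\lceil\log n\rceil^2$ blocks of equal size, discarding the remainder. Let $J_{M,j,g}$ be a median of the block averages of $T_jg$. Let $G_n$ minimize

$$\max_{M,\ j,\ g\in\mathscr D_M}\ \frac{|\int gN_{j,H}-J_{M,j,g}|}{\|g\|\sqrt M}\tag{3.2}$$

over priors $H$ on $\Theta$, with ties broken by least Euclidean norm. Our estimator is $t_n=\phi_{G_n}(X)$.

Because $k_G\le C$, Lemma 3.2 shows that $T_jg(X_1)$ has variance $\lesssim\|g\|^2$, and bias $\lesssim\|g\|/n$ as an estimator of $\int gN_{j,G}$. By the inequalities of Chebyshev and Hoeffding, the error of $J_{M,j,g}$ is $\lesssim\|g\|\sqrt{M/n}$ except with probability $\exp(-M\lceil\log n\rceil^2/8)$. Take a union bound and compare $G_n$ with $G$ in (3.2). With probability at least $1-1/n$,

$$\Big|\int g\,(N_{j,G}-N_{j,G_n})\Big|\lesssim\|g\|\sqrt{M/n}\qquad\text{for all }M,\ j,\ g\in\mathscr D_M .\tag{3.3}$$

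The geometry of $p$ enters through one property. For $\kappa\ge1$, say that $P(\kappa)$ holds if, for every prior $\Lambda$ on $\Theta$ and every $h\in[1/n,1]$, there is a set $A\subset\mathbb R^d$ with

$$|A^c|\lesssim h,\qquad\int\Big\|\frac{[A]\,p_\theta}{k_\Lambda+\tau}\Big\|\,d\Lambda(\theta)\lesssim h^{(1-\kappa)/2}.\tag{3.4}$$

To verify (3.4), we may split $\Lambda$ into $\lesssim1$ pieces and treat each piece separately, with its own smaller mixture in the denominator. We may also split the domain $B_{2L}$ of $x$ into $\lesssim1$ cells. The exceptional sets and the norms are then added.

LEMMA 3.3. *$P(\kappa)$ holds with $\kappa=\max\{1,d-1\}$.*

PROOF. After splitting and translating, assume that $\Lambda$ is a subprobability measure on $B_{r/2}$. Put $F=p*\Lambda$, which vanishes off $B_{2L}$.

Log-concavity gives $p((1-t)z+ty)\ge q^tp(z)$ for $y\in B_r$ and $0\le t\le1$. If $|x-x'|\le tr/2$ and $\theta\in B_{r/2}$, then $(1-t)x-\theta=(1-t)(x'-\theta)+ty$ for some $y\in B_r$. Hence

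$$p_\theta((1-t)x)\ge q^tp_\theta(x').\tag{3.5}$$

Fix a dyadic $\ell_0\le\min\{1,r/(8\sqrt d)\}$. For a dyadic cube $Q$ of side $\ell\le\ell_0$, put

$$t=4\sqrt d\,\ell/r,\qquad F^Q=\int\sup_Qp_\theta\,d\Lambda,\qquad F_Q=\inf_QF .$$

Then $t\le1/2$, and two applications of (3.5) give

$$F((1-t)x)\ge q^tF^Q,\qquad F_Q\ge q^tF(x/(1-t)),\qquad x\in Q .$$

Call $Q$ *bad* if $F^Q+\tau>3q^{-2}(F_Q+\tau)$, and *good* otherwise. Let $u=\log(1+F/\tau)$. The function $u((1-t)x)-u(x/(1-t))$ exceeds $1$ on bad cubes of side $\ell$. It is at least $2t\log q$ everywhere, and it vanishes off $B_{4L}$. Its integral is

$$\{(1-t)^{-d}-(1-t)^d\}\int u\lesssim\ell .$$

The bad cubes of side $\ell$ therefore have total volume $\lesssim\ell$.

Let $h'$ be the largest dyadic number not exceeding $\min\{h,\ell_0\}$, and let $A^c$ be the union of the bad cubes of side $h'$. Cover $A$ by the maximal good cubes with sides in $[h',\ell_0]$. Such a cube has a bad parent unless its side is $\ell_0$. So the number of them that have side $\ell$ and meet $B_{2L}$ is $\lesssim\ell^{1-d}$. The integral in (3.4) is at most

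$$\sum_Q|Q|^{1/2}\frac{F^Q}{F_Q+\tau}\lesssim\sum_\ell\ell^{1-d/2}\lesssim h^{(1-\kappa)/2}.\qquad\square$$

LEMMA 3.4. *If $p$ is uniform on a smooth body $K$, then $P(\kappa)$ holds with $\kappa=\max\{1,(d-1)/2\}$.*

PROOF. Split the domains of $x$ and $\theta$ into cubes of small fixed size, and consider one pair of cubes. If $[x-\theta\in K]$ is constant on the pair, its contribution to the integral in (3.4) is bounded.

Otherwise $x-\theta$ stays near a boundary point of $K$. Choose affine coordinates $x=(y,z)$ and $\theta=(a,b)$ in $\mathbb R^{d-1}\times\mathbb R$ such that $|y|,|z|,|a|,|b|\le\eta$ on the cubes and

$$[x-\theta\in K]=[z\le f_\theta(y)],\qquad f_\theta(y)=b+f(y-a).$$

Here $\nabla^2f+I$ has operator norm at most $1/2$ on the ball of radius $2\eta$. By compactness of the boundary, all constants can be chosen uniformly. The factor $1/|K|$ affects only constants, so we put

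$$F(y,z)=\Lambda\{\theta:f_\theta(y)\ge z\},\qquad|y|\le\eta,\ z\in\mathbb R .$$

For $\lambda=\tau,2\tau,4\tau,\dots$, up to the first value exceeding $1$, define

$$u_\lambda(y)=\inf\{z\ge-\eta:F(y,z)\le\lambda\},\qquad \delta_\lambda(\theta)=\sup_{|y|\le\eta}\{f_\theta(y)-u_\lambda(y)\}.$$

The depth $\delta_\lambda$ is bounded above by a constant $C_0$. We claim that

$$\Lambda\{\delta_\lambda>t\}\le C\lambda\,t^{-(d-1)/2},\qquad0<t\le C_0.\tag{3.6}$$

For each $\theta$ of depth greater than $t$, choose $y_\theta$ with $f_\theta(y_\theta)-t>u_\lambda(y_\theta)$. Say that $\theta'$ *covers* $\theta$ if $f_{\theta'}(y_\theta)\ge f_\theta(y_\theta)-t$. The points that cover a given $\theta$ have mass at most $\lambda$.

Suppose that neither of $\theta,\theta'$ covers the other, and write $y=y_\theta$, $y'=y_{\theta'}$. Adding the two inequalities and using the bound on $\nabla^2f$, we obtain

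$$\begin{aligned}2t&<f(y-a)-f(y-a')-f(y'-a)+f(y'-a')\\&\le(y-y')\cdot(a-a')+\tfrac12|y-y'|\,|a-a'|\\&\le\tfrac12|(y+a)-(y'+a')|^2 .\end{aligned}$$

Divide the range of $y_\theta+a$ into $O(t^{-(d-1)/2})$ sets of diameter at most $2\sqrt t$. Of any two points assigned to the same set, one covers the other. The mass $\alpha$ assigned to a set therefore satisfies $\alpha^2\le2\lambda\alpha$. This proves (3.6).

Let $A^c$ be the union over $\lambda$ of the strips $u_\lambda(y)\le z\le u_\lambda(y)+h$, so that $|A^c|\lesssim h$. Let $V_\lambda(\theta)$ be the volume of $\{u_\lambda(y)+h<z\le f_\theta(y)\}$. It is zero unless $\delta_\lambda(\theta)>h$. Since

$$(F+\tau)^{-1}\le\sum_\lambda2\lambda^{-1}[F\le\lambda],$$

the integral in (3.4) is at most $C\sum_\lambda\lambda^{-1}\int V_\lambda^{1/2}\,d\Lambda$.

Points with $t<\delta_\lambda\le2t$ contribute to $V_\lambda$ only within the strip $u_\lambda<z\le u_\lambda+2t$, where $F\le\lambda$. By Fubini's theorem, the integral of $V_\lambda$ over these points is at most $C\lambda t$. By (3.6) and the Cauchy–Schwarz inequality, the integral of $V_\lambda^{1/2}$ over them is at most $C\lambda t^{(3-d)/4}$. Summing over $t=h,2h,4h,\dots$ and over $\lambda$ gives (3.4). □

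LEMMA 3.5. *Assume $P(\kappa)$. Let $\Lambda$ be a prior on $\Theta$, let $k=k_\Lambda$, and let $\Delta=p*(\chi\Lambda)$ with $|\chi|\le1$. If $|\int g\Delta|\lesssim\|g\|\sqrt{M/n}$ for all $M$ and all $g\in\mathscr D_M$, then*

$$\int\Delta^2/k\lesssim n^{-(1+\kappa)/(1+3\kappa)} .$$

PROOF. Let $M_*$ be the largest power of two not exceeding $n^{\kappa/(1+3\kappa)}$. Put

$$\rho=1/M_*,\qquad h=\rho^{1/\kappa},\qquad\Gamma^2=h^{1-\kappa}=h/\rho\ge1 .$$

Take $A$ from (3.4). Let $s(\theta)=\|[A]p_\theta/(k+\tau)\|$ and $W=\max\{1,\int s\,d\Lambda\}$, so that $W\lesssim\Gamma$.

Let $c(\theta)$ be the power of two for which $2\le c(\theta)\{1+s(\theta)/W\}<4$. Then $\int c^{-1}d\Lambda\le1$ and $cs\le4W$. Since $s\le Cn$, we also have $c\in[n^{-2},4]$.

Draw the terms of an $M$-term pair independently, as follows. With probability $\Lambda\{\theta\}/c(\theta)$, take $\vartheta_i=\theta$, $c_i=c(\theta)$, and a random sign $\epsilon_i$ with mean $\chi(\theta)$. With the remaining probability take $c_i=0$. Then $\tilde\Delta$ and $\tilde k$ are unbiased for $\Delta$ and $k$. Their variances are at most $v_M=M^{-1}\int c\,p_\theta^2\,d\Lambda$, and

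$$v_M\le\frac{Ck}M,\qquad\int_A\frac{v_M}{(k+\tau)^2}=\frac1M\int cs^2\,d\Lambda\le\frac{4W^2}M.\tag{3.7}$$

For $\lambda\ge0$ and any function $g_*$ bounded by $1$, put

$$\tilde g=\frac{\tilde\Delta+\lambda g_*}{\tilde k+\tau+\lambda},\qquad g=\frac{\Delta+\lambda g_*}{k+\tau+\lambda}.$$

Both are bounded by $1$, and $(\tilde g-g)(k+\tau+\lambda)=\tilde g(k-\tilde k)+\tilde\Delta-\Delta$. Therefore

$$E(\tilde g-g)^2\le\min\{4,\ 4v_M/(k+\tau+\lambda)^2\}.\tag{3.8}$$

First take $\lambda=0$ and write $\psi=\Delta/(k+\tau)$. By (3.7) and (3.8), for each $M\le M_*$ there is $g_M\in\mathscr T_M$, of the first form in (3.1), with

$$\|g_M-\psi\|^2\lesssim h+\Gamma^2/M\lesssim\Gamma^2/M .$$

Next take $\lambda=\rho$ and $g_*=g_{M_*}$, and put

$$g_\infty=\frac{\Delta+\rho g_*}{k+\tau+\rho},\qquad\text{so that}\qquad g_\infty-\psi=\frac{\rho\,(g_*-\psi)}{k+\tau+\rho}.\tag{3.9}$$

On $A^c$ the bound (3.8) is now at most $C/(M\rho)$. So for $M>M_*$ there is $g_M\in\mathscr T_M$ with

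$$\|g_M-g_\infty\|^2\lesssim\Gamma^2/M+h/(M\rho)=2\Gamma^2/M .$$

By (3.9), $\|g_M-g_\infty\|^2\lesssim\Gamma^2/M$ holds for $M\le M_*$ as well. With $g_{1/2}=0$, it follows that $\|g_M-g_{M/2}\|\lesssim\Gamma/\sqrt M$ for every $M$. Since $\|\Delta\|\le C$,

$$\Big|\int g_\infty\Delta\Big|\le\sum_M\Big|\int(g_M-g_{M/2})\Delta\Big|+C\|g_\infty-g_{\bar M}\|\lesssim\Gamma/\sqrt n .$$

Completing the square and using (3.9), we find

$$\begin{aligned}\int\frac{\Delta^2}{k+\tau}&\le\int(g_\infty-\psi)^2(k+\tau)+2\int g_\infty\Delta\\&\lesssim\rho\|g_*-\psi\|^2+\Gamma/\sqrt n\\&\lesssim h^{1+\kappa}+h^{(1-\kappa)/2}n^{-1/2}.\end{aligned}$$

Both terms are of order $n^{-(1+\kappa)/(1+3\kappa)}$. Finally, $|\Delta|\le k$ gives $\int\Delta^2/k\le2\int\Delta^2/(k+\tau)+\tau|B_{2L}|$. □

THEOREM 1. *Let $p$ be any log-concave pdf on $\mathbb R^d$ and let $m>0$. There are $C=C(p,m)$ and $a=a(d)$ such that, for all large $n$, the estimators $t_n$ satisfy*

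$$\sup_{G\in\mathscr G_m}(R_n-R)\le C(\log n)^a\,n^{-\min\{1/2,\ d/(3d-2)\}} .$$

*If $p$ is uniform on a smooth body, the same estimators satisfy this bound with the exponent $\min\{1/2,\ (d+1)/(3d-1)\}$.*

PROOF. Write $H=G_n$, $\Lambda=(G+H)/2$ and $\Delta_j=(N_{j,G}-N_{j,H})/(2L)$. Each $\Delta_j$ has the form $p*(\chi\Lambda)$ with $|\chi|\le1$. We use the following identity, which also underlies Lemma 8 of Chen and Wu (2026):

$$(\phi_G-\phi_H)(k_G+k_H)=2(\phi_Gk_G-\phi_Hk_H)-(\phi_G+\phi_H)(k_G-k_H).$$

It gives

$$\int|\phi_G-\phi_H|^2k_G\lesssim\sum_{j=0}^d\int\Delta_j^2/k_\Lambda .$$

On the event (3.3), apply Lemma 3.5 with the value of $\kappa$ from Lemma 3.3 or 3.4. The complementary event contributes at most $4L^2/n$ to (2.1). □

**4. A lower bound for $R_n-R$.** In this section $p=[K]/|K|$ for a convex body $K$. By translating and rescaling, we assume that $0\in K$ and $\operatorname{diam}K=1$. All priors are supported in $B_4$.

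The first lemma is the usual argument of Assouad (1983).

LEMMA 4.1. *Let $G_\omega$, $\omega\in\{-1,1\}^M$, be priors with marginals $k_\omega$ and Bayes rules $\phi_\omega$. Let $S_1,\dots,S_M$ be disjoint sets. Suppose that, whenever $\omega$ and $\omega'$ differ only in place $i$,*

$$\int(\sqrt{k_\omega}-\sqrt{k_{\omega'}})^2\le\frac1n,\qquad\int_{S_i}|\phi_\omega-\phi_{\omega'}|^2\min(k_\omega,k_{\omega'})\ge\alpha .$$

*Then every estimator has $\max_\omega(R_n-R)\ge M\alpha/32$.*

PROOF. The two laws of $(X_1,\dots,X_n)$ have Hellinger affinity at least $1/2$, so the minimum of their densities has integral at least $1/8$. For every sample, the two integrals in (2.1), restricted to $S_i$, add up to at least $\alpha/2$. Average over $\omega$ and sum over $i$. □

LEMMA 4.2. *For $0<\eta\le1/4$ there is a prior $Q_\eta$ whose marginal pdf vanishes on $B_\eta$ and is at least $c(\eta)>0$ on $2\eta\le|x|\le3$.*

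PROOF. Let $Q_\eta$ be uniform on $\{\theta\in B_4:\operatorname{dist}(-\theta,K)>\eta\}$. Its marginal clearly vanishes on $B_\eta$.

Given $2\eta\le|x|\le3$, let $z_x$ minimize $z\cdot x$ over $K$. If $z\in K$ and $|z-z_x|\le\eta/2$, then $\theta=x-z$ lies in $B_4$ and $\operatorname{dist}(-\theta,K)\ge|x|-\eta/2>\eta$. By convexity, these points $z$ fill a volume of at least $(\eta/2)^d|K|$. □

Now suppose that $d\ge2$ and that $K$ is a polytope or a smooth body. For small $h>0$ put

$$(s,\beta)=\begin{cases}(h,\ d-1)&\text{for a polytope},\\(h^{1/2},\ (d-1)/2)&\text{for a smooth body},\end{cases}$$

and let $D=\operatorname{diag}(s,\dots,s,h)$ and $\rho=s^{d-1}=h^\beta$. Thus $\det D=\rho h$.

LEMMA 4.3. *There are orthonormal coordinates, a finite set $V\subset K$ and a small open ball $\Omega$ about $e_d$, all independent of $h$, with the following properties.*

(i) *The coordinate $z_d$ has a unique maximizer $v$ and a unique minimizer $w$ on $K$, and both belong to $V$. The sections $K\cap\{z_d=v_d-y\}$ and $K\cap\{z_d=w_d+y\}$ have $(d-1)$-volume at most $Cy^\beta$.*

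(ii) *For small $h$ and $D\xi\in\Omega$,*

$$\hat p(\xi)=\rho h\sum_{u\in V}e^{-iu\cdot\xi}A_u(D\xi).$$

*The functions $A_u$ and each of their derivatives are bounded on $\Omega$ uniformly in $h$, and $|A_v|,|A_w|\ge c$.*

PROOF. For a polytope, let $V$ be its set of vertices. The formula of Brion (1988) states that $\hat p(\xi)=\sum_ue^{-iu\cdot\xi}A_u(\xi)$, where each $A_u$ is a nonzero rational function, homogeneous of degree $-d$. Choose $e_d$ away from the zeros and poles of these functions, and not orthogonal to any difference of vertices. Both assertions follow.

For a smooth body, choose any $e_d$ and let $V=\{v,w\}$. Positive curvature gives (i). Let $H$ be the support function of $K$. Stationary phase gives, for large $|\xi|$,

$$\hat p(\xi)=a_+(\xi)e^{-iH(\xi)}+a_-(\xi)e^{iH(-\xi)},$$

$$|a_\pm(\xi)|\ge c|\xi|^{-(d+1)/2},\qquad|\partial^\nu a_\pm(\xi)|\le C_\nu|\xi|^{-(d+1)/2-|\nu|}.$$

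See Herz (1962) for the leading term. The derivative bounds follow from Sogge (1993), Theorem 1.2.1, and the divergence theorem.

The functions $H(\xi)-v\cdot\xi$ and $H(-\xi)+w\cdot\xi$ are smooth away from $0$ and homogeneous of degree one. They vanish to second order on the ray through $e_d$. Write $\zeta=(\zeta',\zeta_d)\in\Omega$, so that $D^{-1}\zeta=h^{-1}(h^{1/2}\zeta',\zeta_d)$. By Taylor's formula, the values of these two functions at $D^{-1}\zeta$ are bounded uniformly in $h$, together with all their derivatives in $\zeta$. The same is true of $h^{-(d+1)/2}a_\pm(D^{-1}\zeta)$. Since $\rho h=h^{(d+1)/2}$, this proves (ii). □

THEOREM 2. *Let $p$ be uniform on a convex body $K\subset\mathbb R^d$ and let $m\ge4\operatorname{diam}K$. There is $c>0$ such that, for all large $n$ and every EB estimator, the supremum of $R_n-R$ over priors on $B_m$ is at least*

(a) $cn^{-1/2}$, *for every $K$;*

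(b) $cn^{-d/(3d-2)}$, *if $K$ is a polytope and $d\ge2$;*

(c) $cn^{-(d+1)/(3d-1)}$, *if $K$ is smooth.*

PROOF. (a) Choose $a\ne b$ and $\eta\le1/4$ so that $K+a$ and $K+b$ both contain $B_{2\eta}$. Mix $Q_\eta$ with a point mass of weight $\varepsilon$, placed either at $a$ or at $b$.

The two marginals agree on $B_{2\eta}$ and off $B_3$. Elsewhere they differ by $O(\varepsilon)$ and are bounded below. Their squared Hellinger distance is therefore $O(\varepsilon^2)$. On $B_\eta$ both marginals equal $\varepsilon/|K|$, while the Bayes rules are $a$ and $b$. Apply Lemma 4.1 with $M=1$ and $\varepsilon=cn^{-1/2}$.

(b) and (c). We write $O(h^\infty)$ for a quantity that is $O(h^l)$ for every $l$. Choose $\eta$ so that distinct points of $V$ are at least $4\eta$ apart.

*The perturbation.* Extend $A_u$ to $-\Omega$ by $A_u(-\zeta)=\overline{A_u(\zeta)}$. Then Lemma 4.3(ii) holds on $\Omega\cup-\Omega$. Let $\mathcal A_u$ be the Fourier multiplier with symbol $A_u$. For a Schwartz function $f$ whose transform has compact support in $\Omega\cup-\Omega$,

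$$p*\{f(D^{-1}\cdot)\}(x)=\rho h\sum_{u\in V}(\mathcal A_uf)(D^{-1}(x-u)).\tag{4.1}$$

Fix one such $f$, real and nonzero. The functions $\mathcal A_uf$ and $\mathcal A_u\mathcal A_{u'}f$ are real, have integral zero, and are bounded in the Schwartz space uniformly in $h$. Put $b=\mathcal A_v\mathcal A_wf$. Since $\|b\|\ge c$, there is a fixed $\ell$ such that $\int_Sb^2\ge c$ for $S=[-\ell/2,\ell/2)^d$.

Define

$$\sigma(\theta)=h^{-1}\{(\mathcal A_wf)(D^{-1}(\theta+v))-(\mathcal A_vf)(D^{-1}(\theta+w))\}.$$

By (4.1), $p*\sigma$ is a sum of terms centred at the points $u-v$ and $u-w$. The two terms centred at $0$ are $\rho b(D^{-1}x)$ and $-\rho b(D^{-1}x)$, and they cancel. All the other centres have norm at least $4\eta$.

Let $y_1,\dots,y_M$ be the points of $(\ell s\mathbb Z)^{d-1}\times\{0\}$ in $B_{\eta/4}$. Then $M\ge c/\rho$. The sets $S_i=y_i+DS$ are disjoint, and they lie in $B_\eta$ for small $h$. With $\sigma_i=\sigma(\cdot-y_i)$, we have

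$$\|p*\sigma_i\|^2\le C\rho^3h,\qquad p*\sigma_i=O(h^\infty)\ \text{ on }B_{2\eta}.\tag{4.2}$$

The cancellation fails for the numerator of the Bayes rule. In the first half of $\sigma_i$ write $\theta_d=-v_d+h\{D^{-1}(\theta-y_i+v)\}_d$, and do likewise with $w$ in the second half. Multiplication by a coordinate preserves the Fourier support and the Schwartz bounds, so (4.1) gives

$$p*(\theta_d\sigma_i)(x)=\rho\,(w_d-v_d)\,b(D^{-1}(x-y_i))+O(\rho h),\qquad x\in S_i.\tag{4.3}$$

*The priors.* Let $E$ be the union of the balls of radius $\eta$ about $-v$ and $-w$. Let $\pi$ be the pdf proportional to

$$\sum_{u\in\{v,w\}}h^{-1}\big(1+|\theta_d+u_d|/h\big)^{-d-1}\,[\,|\theta+u|\le\eta\,].$$

Its normalizing constant is bounded above and below. Put $\tilde\sigma_i=\sigma_i[E]-(\int_E\sigma_i)\pi$, which has integral zero. The Schwartz bounds and $\int\sigma_i=0$ give

$$\sum_i|\tilde\sigma_i|\le C\pi,\qquad\int(1+|\theta|)\,|\tilde\sigma_i-\sigma_i|=O(h^\infty).$$

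Since $p$ is bounded and has compact support, (4.2) and (4.3) also hold for $\tilde\sigma_i$.

Let $U$ be uniform on $B_4$. For a small constant $\varepsilon>0$ define

$$G_0=\tfrac12\pi+(\tfrac12-\rho)Q_\eta+\rho U,\qquad G_\omega=G_0+\varepsilon\sum_i\omega_i\tilde\sigma_i .$$

These are priors on $B_4$, and $G_0/2\le G_\omega\le2G_0$. The component $U$ gives $k_\omega\ge c\rho$ on $B_3$. The component $Q_\eta$ gives $k_\omega\ge c$ on $2\eta\le|x|\le3$, and contributes nothing on $S_i$.

For $x\in S_i$ we have $|x_d|\le\ell h/2$, and Lemma 4.3(i) gives

$$p*\pi(x)\le C\sum_\pm\int_0^\infty y^\beta h^{-1}\big(1+|x_d\pm y|/h\big)^{-d-1}dy\le C\rho .$$

Thus $c\rho\le k_\omega\le C\rho$ on $S_i$.

*The two distances.* Let $\omega$ and $\omega'$ differ only in place $i$. The difference $k_\omega-k_{\omega'}=\pm2\varepsilon\,p*\tilde\sigma_i$ vanishes off $B_3$. By (4.2) and the lower bounds on $k_\omega$,

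$$\int(\sqrt{k_\omega}-\sqrt{k_{\omega'}})^2\le C\rho^3h=Ch^{1+3\beta}.$$

This is at most $1/n$ for $h=cn^{-1/(1+3\beta)}$.

On $S_i$ the two marginals differ by $O(h^\infty)$, and the Bayes rules are bounded by $4$. Hence (4.3) gives

$$|\phi_\omega(x)-\phi_{\omega'}(x)|\ge c\,|b(D^{-1}(x-y_i))|-Ch,\qquad x\in S_i .$$

For small $h$, the second condition of Lemma 4.1 therefore holds with $\alpha=c\rho\det D=c\rho^2h$. The resulting lower bound is

$$cM\rho^2h\ge ch^{1+\beta}=cn^{-(1+\beta)/(1+3\beta)} .$$

The two values of $\beta$ give (b) and (c). □

Combining the two theorems gives the following.

COROLLARY. *Let $p$ be uniform on a convex body $K$, and let $m\ge4\operatorname{diam}K$. Over $\mathscr G_m$, or over the priors on $B_m$, the minimax value of $R_n-R$ lies between $cn^{-\gamma}$ and $C(\log n)^an^{-\gamma}$ for large $n$, where*

$$\gamma=\begin{cases}1/2,&\text{if }d\le2,\\ d/(3d-2),&\text{if }d\ge3\text{ and }K\text{ is a polytope},\\(d+1)/(3d-1),&\text{if }d\ge3\text{ and }K\text{ is smooth}.\end{cases}$$

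*In particular, in no dimension can the first exponent of Theorem 1 be increased for all log-concave errors.*

**5. Examples.** For Fox's family $U[\theta,\theta+1)$, with priors on $[-4,4]$, the minimax rate is $n^{-1/2}$ up to logarithms. Here the order found by Nogami for her estimators in $U(0,\theta)$ is a limit for every procedure.

The two priors in the proof of Theorem 2(a) have Hellinger distance $O(\varepsilon)$, while the Bayes rule for either one has regret of order $\varepsilon$ under the other. So for uniform errors the regret is not bounded by the squared Hellinger distance times logarithms, as it is for normal errors with bounded priors.

If $d$ coordinates carry independent uniform errors and the prior allows arbitrary dependence, then $K$ is a cube. The exponents for $d=1,\dots,5$ are $1/2,\ 1/2,\ 3/7,\ 2/5,\ 5/13$. For errors uniform on a ball they are $1/2,\ 1/2,\ 1/2,\ 5/11,\ 3/7$. Both sequences tend to $1/3$.

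Taking logarithms turns $U(0,\theta)$ into a location family with log-concave errors. Nogami's assumptions, that $\theta$ is bounded and the marginal density is finite at zero, give $\log\theta$ an exponential moment. Theorem 1 therefore applies with $\log\theta$ as the estimand. Theorem 2 does not apply to this family. For a particular error law, such as the normal, faster rates than that of Theorem 1 are possible.

We have not determined the logarithmic factors, or the exponent for bodies in dimension $d\ge3$ that are neither polytopes nor smooth. The criterion (3.2) involves exponentially many test functions, and we do not know whether the nonparametric maximum likelihood rule attains the same rates.
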